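# Variable density sampling of arbitrary subsets of a Hilbert space: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to logarithmic factors, how many randomly selected coefficients are needed to stably embed an arbitrary subset $\mathcal M$ of a Hilbert space. The general bounds multiply a dimension by a coherence. For sparse vectors, a covering estimate at large radii removes the first factor. We prove that such an estimate is also *necessary*, for every model and every sampling density: sampling succeeds only if the normalised chords of $\mathcal M$ have entrywise minorants and majorants that satisfy it. The lower and upper isometry constants are characterised separately, each with an arbitrarily small loss. As a consequence, sampling along a rapidly mixing random walk is nearly as efficient as independent sampling on every model. We also show that coherence-based densities can be almost quadratically suboptimal, and give a convex program whose density has at most twice the optimal distortion.

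***Index Terms*—** Compressed sensing, restricted isometry property, variable density sampling, covering numbers.

## 1. INTRODUCTION

In compressed sensing (CS), stable recovery of the signals of a model $\mathcal M$ is usually derived from the restricted isometry property (RIP). A linear map $L$ from a Hilbert space $\mathcal H\supset\mathcal M$ to $\mathbb R^m$ has this property if

$$1-\delta\leqslant \|L(\boldsymbol x_1-\boldsymbol x_2)\|_2^2/\|\boldsymbol x_1-\boldsymbol x_2\|^2\leqslant 1+\delta \qquad (1)$$

for all distinct $\boldsymbol x_1,\boldsymbol x_2\in\mathcal M$. The lower inequality alone decides whether a robust decoder exists [1]. In many applications, $L$ can only select coefficients in a prescribed basis.

Puy, Davies and Gribonval [2] showed that about $s\mu^2$ random coefficients suffice, where $s$ is the dimension of the normalised secant set and $\mu$ is a coherence. For $k$-sparse vectors and Hadamard measurements, this gives $k^2$, whereas $k$ suffices up to logarithms [3, 4]. They traced the gap to a covering estimate at large radii, and asked which additional structure a model needs for variable density sampling to give optimal results. The same product appears in later work on general models [5, 6], generative models [7] and mixtures [8]. It can be avoided under extra assumptions modelled on sparsity [5], but these are only sufficient conditions.

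In this work, we answer the question with a condition that is both necessary and sufficient, with no assumption on $\mathcal M$. Sufficiency follows from the classical argument of [3]. Our main contribution is the converse.

Section 2 defines the relevant dimensions and Section 3 states the characterisation. Section 4 applies it to dependent samples, and Section 5 treats the choice of the density. The closest earlier results are discussed in Section 6. The longer proofs are in the appendices.

*Notations:* $[d]=\{1,\dots,d\}$, and $C,c>0$ are absolute constants that may change from line to line. A density is a probability vector $p\in\mathbb R^d$ with positive entries. We write $p(f)=\sum_ip_if(i)$ for a function $f$ on $[d]$, and $p(B)=p(1_B)$ for $B\subseteq[d]$.

## 2. THE SAMPLING DIMENSIONS OF $\mathcal M$

### 2.1. The isometry constants

Fix an orthonormal family $\boldsymbol\phi_1,\dots,\boldsymbol\phi_d$ in $\mathcal H$. Let $\mathcal S\subset\mathbb R^d$ be the set of coefficient vectors of the normalised chords $(\boldsymbol x_1-\boldsymbol x_2)/\|\boldsymbol x_1-\boldsymbol x_2\|$. We only use that $\mathcal S$ is a non-empty subset of the Euclidean unit ball.

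Draw $\omega_1,\dots,\omega_m$ independently from $p$ and set

$$\mathsf Ry=\big(y_{\omega_\ell}/\sqrt{m\,p_{\omega_\ell}}\big)_{1\leqslant\ell\leqslant m}.\qquad(2)$$

The equally weighted scheme of [2] is the special case in which each $y_i$ is first multiplied by $(p_i/\|p\|_\infty)^{1/2}$. The lower and upper isometry constants are

$$a_m=\mathbb E\min\Big\{1,\inf_{y\in\mathcal S}\|\mathsf Ry\|_2^2\Big\},\qquad b_m=\mathbb E\sup_{y\in\mathcal S}\|\mathsf Ry\|_2^2 .$$

The cap at $1$ prevents rare events from inflating $a_m$.

### 2.2. Envelopes and their covering numbers

Let $\|v\|_{p,\infty}=\max_i|v_i|/\sqrt{p_i}$. The coherence is $\mu=\sup_{y\in\mathcal S}\|y\|_{p,\infty}$.

**Definition 1.** *For a bounded set $\mathcal T\subset\mathbb R^d$, let $N_p(\mathcal T,t)$ be the least number of closed $\|\cdot\|_{p,\infty}$-balls of radius $t$, with arbitrary centres, that cover $\mathcal T$. We set*

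$$e_p(\mathcal T)=\sup_{t>0}\ t^2\log N_p(\mathcal T,t).$$

If we only know that $\mathcal T$ has radius $\mu$ and that $N_p(\mathcal T,t)\leqslant(C\mu/t)^s$ for $t\leqslant\mu$, we get $e_p(\mathcal T)\leqslant Cs\mu^2$. A smaller value requires better coverings at large radii.

The set to be covered need not be $\mathcal S$ itself. For instance, discarding some of the entries of a chord can only decrease $\|\mathsf Ry\|_2$, as is exploited in the small-ball method [9].

**Definition 2.** *A bounded set $\mathcal T\ni0$ is a lower envelope of $\mathcal S$ at level $a$ if, for every $y\in\mathcal S$, some $v\in\mathcal T$ satisfies*

$$|v_i|\leqslant|y_i|\ \text{ for all } i,\qquad\|v\|_2^2\geqslant a.$$

*A bounded set $\mathcal T$ is an upper envelope at level $b$ if, for every $y\in\mathcal S$, some $v\in\mathcal T$ satisfies*

$$|v_i|\geqslant|y_i|\ \text{ for all } i,\qquad\|v\|_2^2\leqslant b.$$

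*The sampling dimensions $s_p^-(a)$ and $s_p^+(b)$ are the infima of $e_p(\mathcal T)$ over these two kinds of envelopes.*

These quantities are deterministic and do not involve $m$.

## 3. A NECESSARY AND SUFFICIENT CONDITION

### 3.1. Main result

**Theorem 3.** *Let $\mathcal S$ be any non-empty subset of the unit ball of $\mathbb R^d$ and $p$ any density. Let $m\geqslant1$, $\eta\in(0,1)$ and $0<a\leqslant1\leqslant b$.*

*Necessity:*

$$a_m\geqslant a\ \Longrightarrow\ s_p^-(a-\eta)\leqslant C\eta^{-4}\,m\log(2d),\qquad(3)$$

$$b_m\leqslant b\ \Longrightarrow\ s_p^+((1+\eta)b)\leqslant C\eta^{-4}\,b\,m\log(2d).\qquad(4)$$

*Sufficiency:*

$$m\geqslant C\eta^{-2}s_p^-(a)\log^2(2m)\ \Longrightarrow\ a_m\geqslant a-\eta,\qquad(5)$$

$$b\,m\geqslant C\eta^{-2}s_p^+(b)\log^2(2m)\ \Longrightarrow\ b_m\leqslant(1+\eta)b.\qquad(6)$$

*Proof.* The proof is given in Appendices A to C. The idea behind (3) is as follows. We take the chord on which a random sample is smallest, and record the coordinates where it tends to stay large even when they are forced into the sample. This gives a guess for a level set of any prescribed chord. Each wrong guess lets us discard competing chords, which raises the expected minimum by a definite amount. Few corrections are therefore needed, and listing them describes the envelope. □

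Statements (3) and (5) need no upper isometry bound. They therefore also describe stable recovery in situations where the two-sided RIP fails. For the RIP itself, let

$$\delta_m=\mathbb E\sup_{y\in\mathcal S}\big|\|\mathsf Ry\|_2^2-1\big|,\qquad s_p(\delta)=\max\{s_p^-(1-\delta),\,s_p^+(1+\delta)\}.$$

**Corollary 4.** *Let $\delta\in(0,1)$. If $\delta_m\leqslant\delta$, then $m\geqslant c\,\delta^4s_p(2\delta)/\log(2d)$. If $m\geqslant C\delta^{-2}s_p(\delta/9)\log^2(2m)$, then $\delta_m\leqslant\delta$.*

*Proof.* Let $X\leqslant Y$ be the infimum and the supremum of $\|\mathsf Ry\|_2^2$. We have $\mathbb E(1-X)_+=1-a_m$ and $(Y-1)_+\leqslant Y-1+(1-X)_+$. Hence

$$\max\{1-a_m,\,b_m-1\}\leqslant\delta_m\leqslant(b_m-1)+2(1-a_m).$$

Apply Theorem 3 with $\eta=\delta/2$ for the first claim and $\eta=\delta/9$ for the second. □

At fixed accuracy, the number of measurements needed by the best density is thus $\inf_ps_p(\delta)$, up to logarithms and a constant factor in $\delta$.

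### 3.2. The factor $\log d$

The logarithm in (3) cannot be improved for general sets. Let $q$ be a large prime, identify $[d]$ with the plane $\mathbb F_q^2$, and take $p$ uniform. Let $\mathcal S$ consist of the normalised indicators of the complements of lines. For $m=20$, the probability that three samples lie on a line tends to $0$ as $q\to\infty$. Thus $a_m\geqslant0.9-o(1)$.

Let $\mathcal T$ be a lower envelope at level $3/4$, and let $v\in\mathcal T$ serve some line. The set $B=\{i:q|v_i|>1/4\}$ has $p(B)\geqslant1/2$. A vector within distance $1/4$ of $v$ vanishes nowhere on $B$, so it can only serve lines that miss $B$. The number of points of $B$ on a random line has mean at least $q/2$ and variance at most its mean. By Chebyshev's inequality, at most a fraction $2/q$ of the lines miss $B$. Hence $N_p(\mathcal T,1/8)\geqslant q/2$ and $s_p^-(3/4)\geqslant c\log d$.

### 3.3. Comparison with known results for sparse vectors

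Let $\kappa_i=\sup_{y\in\mathcal S}y_i^2$. The squared coherence $\mu^2=\max_i\kappa_i/p_i$ is smallest for $p\propto\kappa$, where it equals $\sum_i\kappa_i$.

**Proposition 5.** *For every $\mathcal S$ and $p$, we have $\sum_i\kappa_i\leqslant4mb_m$. If $\mathcal M$ is the set of $k$-sparse vectors in any orthonormal basis of $\mathbb R^d$, then $e_p(\mathcal S\cup\{0\})\leqslant C\mu^2\log^2(2d)$.*

The proof, in Appendix E, uses only classical estimates. For sparse vectors, $\mathcal S\cup\{0\}$ is both a lower and an upper envelope at level $1$. The factor $s$ in $s\mu^2$ therefore disappears, and the optimal number of measurements for the RIP is $\sum_i\kappa_i$ up to logarithms. In the Hadamard case, this sum is $2k$, as expected from [3].

## 4. SAMPLING ALONG TRAJECTORIES

Devices such as MRI scanners acquire coefficients along curves, so their samples are dependent. The structure behind Theorem 3 lets us transfer any guarantee for independent samples to this setting, regardless of how the guarantee was proved.

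Let $\omega_1',\dots,\omega_n'$ be random indices, each with law $p$, and let $\hat p'$ be their empirical measure. Assume that, for some $\tau\geqslant1$, all $B\subseteq[d]$ and all $u>0$,

$$\mathbb P\Big\{|\hat p'(B)-p(B)|>\sqrt{\tau p(B)u/n}+\tau u/n\Big\}\leqslant2\mathrm e^{-u}.\qquad(7)$$

A stationary reversible Markov chain with spectral gap $\gamma$ satisfies (7) with $\tau=C/\gamma$, by Bernstein's inequality for such chains [10]. Let $a_n',b_n'$ be the isometry constants of the map (2) built from these $n$ indices.

**Theorem 6.** *Let $\eta\in(0,1)$ and $n\geqslant C\tau\eta^{-6}\,m\log(2d)\log(2m/\eta)$. For every $\mathcal S$, we have $a_n'\geqslant a_m-\eta$. If $b_m\leqslant2$, we also have $b_n'\leqslant b_m+\eta$.*

The proof is in Appendix D. Random walk sampling was studied for sparse vectors in [11], with a guarantee quadratic in the sparsity. Theorem 6 and Proposition 5 give a linear dependence up to logarithms.

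## 5. CONSEQUENCES FOR THE DESIGN OF $p$

It is suggested in [2] to sample where the normalised chords have their energy. The usual formal version of this advice is $p\propto\kappa$ [5, 6, 7]. We show that neither this rule nor the pair $(s,\mu)$ can replace the sampling dimensions.

**Proposition 7.** *Let $s$ be a large enough integer. There are models with at most $\mathrm e^{3s}$ normalised chords, hence satisfying the covering assumption of [2] with dimension $s$, with the following properties.*

1. *For each integer $K\in[2,s]$, one model has $\mu^2\leqslant2K$ for the uniform density, yet no set of at most $Ks/4$ coordinates separates its points.*
2. *Another model has the RIP with high probability from $C\delta^{-2}s\log s$ uniform samples, yet $a_m\leqslant8m/s^2$ for $p\propto\kappa$.*

The proof is in Appendix E. The product $s\mu^2$ is thus unavoidable for some models. For others, it is caused by the choice of the density.

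A near-optimal density can nevertheless always be obtained by convex minimisation. Here we let the number of samples be Poisson with mean $m$, keeping the weights in (2). Let $D(p)$ be the resulting value of $\mathbb E\sup_{y\in\mathcal S}|\|\mathsf Ry\|_2^2-\|y\|_2^2|$.

Let $\Pi_1,\dots,\Pi_d$ be independent Poisson processes of rate $1$. Consider tuples $\nu=(\nu_1,\dots,\nu_d)$ of finitely supported probability measures on $(0,\infty)$ whose means $\lambda_i$ sum to $m$. On this convex set, define the convex function

$$\Phi(\nu)=\mathbb E\sup_{y\in\mathcal S}\Big|\sum_iy_i^2\int\Big(\frac{\Pi_i(\lambda)}{\lambda}-1\Big)\,\mathrm d\nu_i(\lambda)\Big|.$$

**Theorem 8.** *If $\Phi(\nu)\leqslant\inf\Phi+\epsilon$, then the density $p^*=(\lambda_i/m)_i$ satisfies $D(p^*)\leqslant2\inf_pD(p)+2\epsilon$.*

*Proof.* Taking for $\nu_i$ the Dirac mass at $mp_i$ gives the value $D(p)$, so $\inf\Phi\leqslant\inf_pD(p)$. Now let $Y_i=\Pi_i(\lambda_i)/\lambda_i-1$. For every $\lambda>0$,

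$$\mathbb E[\Pi_i(\lambda)/\lambda-1\mid Y_i]=\min\{1,\lambda_i/\lambda\}\,Y_i .$$

Jensen's inequality gives $\Phi(\nu)\geqslant\mathbb E\sup_y|\sum_ic_iY_iy_i^2|$, where

$$c_i=\int\min\{1,\lambda_i/\lambda\}\,\mathrm d\nu_i\geqslant\int\frac{\lambda_i}{\lambda_i+\lambda}\,\mathrm d\nu_i\geqslant\frac12 .$$

The $Y_i$ are independent and centred. The last expectation is therefore convex in each $c_i$ and minimal at $c_i=0$, hence non-decreasing for $c_i\geqslant0$. It follows that $\Phi(\nu)\geqslant D(p^*)/2$. □

## 6. CONCLUSION

We have shown that variable density sampling succeeds on a model exactly when its chords have envelopes obeying the covering estimate known for sparse vectors, up to logarithmic oversampling. We do not claim that the powers of $\eta$ or the factor $\log^2(2m)$ are optimal. Computing the sampling dimensions or $\Phi$ may also be hard for a given model.

The closest earlier results concern suprema of empirical processes. The theorem of Bednorz and Martynek [12, Theorem 6.8.3] splits a centred process into a part controlled by chaining and a positive part. Park and Pham [13] cover the event that a positive process is large by simple events. These results have no logarithmic loss. However, they lose a constant factor in the supremum, and they describe the positive part through events rather than through covering numbers. They also do not characterise the infimum of a positive process, which is the quantity governing recovery. Some slack such as $\eta$ is essential there: for the mere non-vanishing of an infimum, the best union bound can be polynomially suboptimal [14].

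Our proof borrows several ideas. Level sets were used to prove the RIP by Bourgain [15] and by Haviv and Regev [16]. Describing a set by a short list of corrections comes from the container method [17, 18]. Expected optima serve as potentials in online learning [19]. We remove auxiliary randomness by Newman's argument [20].

## A. CHAINING BOUND

The following lemma is the argument of [3], written for a general set.

**Lemma 9.** *Let $\mathcal T\subset\mathbb R^d$ satisfy $\sup_{v\in\mathcal T}\|v\|_2^2\leqslant b$, and let $\theta=C\sqrt{e_p(\mathcal T)/m}\,\log(2m)$. For both signs,*

$$E_\pm:=\mathbb E\sup_{v\in\mathcal T}\pm\big(\|\mathsf Rv\|_2^2-\|v\|_2^2\big)\leqslant\theta(\sqrt b+\theta).$$

*Proof.* Let $\sigma=e_p(\mathcal T)$. If $\sigma=0$, then $\mathcal T$ is a single point and the claim is trivial. By symmetrisation, $E_\pm\leqslant2\,\mathbb E\sup_vX_v$, where $X_v=\sum_\ell\xi_\ell(\mathsf Rv)_\ell^2$ and the $\xi_\ell$ are independent random signs.

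Condition on the sample and let $Z=\sup_v\|\mathsf Rv\|_2$. For $v,w\in\mathcal T$,

$$\Big(\sum_\ell\big((\mathsf Rv)_\ell^2-(\mathsf Rw)_\ell^2\big)^2\Big)^{1/2}\leqslant\frac{2Z}{\sqrt m}\|v-w\|_{p,\infty}.$$

Thus $X_v-X_w$ is subgaussian with this parameter, and $|X_v-X_w|\leqslant2Z\|v-w\|_{p,\infty}$.

Let $\epsilon_j=2^{1-j}\sqrt\sigma$. The set $\mathcal T$ contains a $2\epsilon_j$-net with at most $\exp(4^{j-1})$ points. For $j=0$, this is a single point, at which $X$ has mean zero. The links between the nets $j-1$ and $j$ have length at most $6\epsilon_j$. The expected maximum of $X$ over these links is therefore at most $CZ\epsilon_j2^j/\sqrt m\leqslant CZ\sqrt{\sigma/m}$. We stop at the first $j$ with $2^j\geqslant\sqrt m$, where the remainder is at most $8Z\sqrt{\sigma/m}$.

Summing gives $E_\pm\leqslant\theta\,\mathbb EZ\leqslant\theta\sqrt{b+E_+}$. Hence $E_+\leqslant\theta\sqrt b+\theta^2$ and $\sqrt{b+E_+}\leqslant\sqrt b+\theta$. □

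## B. LEVEL SET ARGUMENT

This appendix contains the core of the paper. Fix $\eta\in(0,1)$ and $\Delta_1,\dots,\Delta_J>0$. A *staircase* is a function on $[d]$ of the form

$$h=\sum_{j=1}^J\Delta_j1_{H_j(h)},\qquad H_1(h)\supseteq\dots\supseteq H_J(h).$$

Let $\mathcal F$ be a non-empty family of staircases. It is necessarily finite. We write $\hat p(h)=m^{-1}\sum_\ell h(\omega_\ell)$ and

$$n_j=m/(\eta^2\Delta_j).$$

**Lemma 10.**

1. *Assume that $p(h)\leqslant1$ for all $h\in\mathcal F$, and let $\alpha=\mathbb E\min_{h\in\mathcal F}\hat p(h)$. To each $g\in\mathcal F$ one can attach sets $B_j(g)\subseteq H_j(g)$ such that*
$$\sum_j\Delta_j\,p(B_j(g))\geqslant\alpha-3\eta.$$
*For each $j$, the tuple $(B_j(g),\dots,B_J(g))$ takes at most $\prod_{i\geqslant j}(d+1)^{3n_i+3}$ values as $g$ varies.*

2. *Let $\beta=\mathbb E\max_{h\in\mathcal F}\hat p(h)$. To each $g\in\mathcal F$ one can attach sets $B_j(g)\supseteq H_j(g)$ such that*
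$$\sum_j\Delta_j\,p(B_j(g))\leqslant\beta/(1-\eta)^2.$$
*For each $j$, the tuple $(B_j(g),\dots,B_J(g))$ takes at most $\prod_{i\geqslant j}(d+1)^{\lfloor\beta n_i\rfloor}$ values.*

*Proof of part 1.* We lower the weights of the levels from $1$ to $\eta$, one at a time, starting from the top. For $1\leqslant j\leqslant J+1$, set

$$h^{(j)}=\sum_{i<j}\Delta_i1_{H_i(h)}+\eta\sum_{i\geqslant j}\Delta_i1_{H_i(h)} .$$

Then $h^{(J+1)}=h$, $h^{(1)}=\eta h$, and $h^{(j+1)}=h^{(j)}+(1-\eta)\Delta_j1_{H_j(h)}$. Because the level sets are nested,

$$x\in H_j(h')\setminus H_j(h)\ \Longrightarrow\ h'^{(j)}(x)-h^{(j)}(x)\geqslant\eta\Delta_j.\qquad(8)$$

For a non-empty $V\subseteq\mathcal F$ and $n\in\{m-1,m\}$, let

$$\Psi_n^j(V)=\mathbb E\min_{h\in V}\sum_{\ell\leqslant n}h^{(j)}(\omega_\ell)\ \in[0,m].$$

Given $j\leqslant J$ and $V$, let $h^*[\omega_1,\dots,\omega_m]$ be the minimiser for $n=m$, with ties broken by a fixed ordering of $\mathcal F$. It is a symmetric function of the sample. For $x\in[d]$, define

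$$r_V^j(x)=\mathbb P\big\{x\in H_j(h^*[\omega_1,\dots,\omega_{m-1},x])\big\}.$$

*Step 1: two inequalities.* By symmetry, the expected number of samples in $H_j(h^*)$ is $m\,p(r_V^j)$. Using $h^*$ as a competitor in $\Psi_m^{j+1}(V)$ gives

$$\Psi_m^{j+1}(V)\leqslant\Psi_m^j(V)+(1-\eta)\,m\Delta_j\,p(r_V^j).\qquad(9)$$

For $Q\subseteq[d]$, let $V[Q]=\{h\in V:H_j(h)\cap Q=\emptyset\}$. We claim that, if $V[\{x\}]$ is non-empty,

$$\Psi_{m-1}^j(V[\{x\}])\geqslant\Psi_{m-1}^j(V)+\eta\Delta_j\,r_V^j(x).\qquad(10)$$

Fix $\omega_1,\dots,\omega_{m-1}$. Write $Z(h)=\sum_{\ell<m}h^{(j)}(\omega_\ell)$ and $h^*=h^*[\omega_1,\dots,\omega_{m-1},x]$. Suppose that $x\in H_j(h^*)$. By the optimality of $h^*$ and (8), every $h\in V[\{x\}]$ satisfies

$$Z(h)\geqslant Z(h^*)+h^{*(j)}(x)-h^{(j)}(x)\geqslant\min_VZ+\eta\Delta_j .$$

If $x\notin H_j(h^*)$, we still have $Z(h)\geqslant\min_VZ$. Taking expectations proves (10).

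*Step 2: treating one level.* Fix $j$ and $V$. Let $G=H_j(g)$ for some $g\in V$. Call a set $Q\subseteq[d]\setminus G$ *good for $G$* if $r=r_{V[Q]}^j$ satisfies

$$\text{(a) } r(x)\leqslant\eta\ \text{ for all }x\notin G,\qquad\text{(b) } p(r\,1_{[d]\setminus G})\leqslant\eta\,p(G).$$

Note that $V[Q]$ contains $g$ whenever $Q\cap G=\emptyset$. We claim that there is a list of at most $(d+1)^{3n_j+3}$ sets, depending only on $j$ and $V$, that contains a good set for every such $G$.

If $G=\emptyset$, then $Q=[d]$ is good. Otherwise, let $x_1,x_2,\dots$ be an auxiliary independent sequence with law $p$. Start from $Q=\emptyset$ and repeat the following, recomputing $r$ after each change of $Q$.

1. While (a) fails, add an offending point to $Q$. We call this a *correction*.
2. If (b) holds, stop.
3. Otherwise, read the next point of the sequence. If it lies outside $G$, add it to $Q$. If it lies in $G$, leave $Q$ unchanged and count a *hit*.

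The potential $\Psi_{m-1}^j(V[Q])$ is non-decreasing and stays in $[0,m]$. By (10), each correction raises it by at least $\eta^2\Delta_j$. There are thus at most $n_j$ corrections in total.

A point is read only when (b) fails. By (10), each reading therefore raises the potential, in conditional expectation, by at least

$$\eta\Delta_j\,p(r1_{[d]\setminus G})\geqslant\eta^2\Delta_j\,p(G).$$

The expected number of readings is thus at most $n_j/p(G)$. Each reading is a hit with conditional probability $p(G)$, so the expected number of hits is at most $n_j$. With probability at least $1/2$, the procedure stops after at most $2n_j$ hits. We then say that the sequence *succeeds* for $G$.

On success, the final $Q$ is good. It is obtained from an initial segment $\{x_1,\dots,x_l\}$, $l\geqslant0$, by removing the hits and adding the corrections. It thus differs from this segment in at most $3n_j$ points. Moreover, the initial segments of one sequence form at most $d+1$ distinct subsets of $[d]$.

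There are at most $2^d$ possible sets $G$. If we draw $d+1$ independent sequences, the probability that all of them fail for some $G$ is at most $2^d2^{-d-1}<1$. We can therefore fix $d+1$ sequences such that, for every non-empty $G$, one of them succeeds.

We list the set $[d]$ and all sets that differ in at most $3n_j$ points from an initial segment of one of these sequences. This list has at most $1+(d+1)^{2+3n_j}$ members, which proves the claim.

*Step 3: summing over the levels.* Fix $g\in\mathcal F$ and set $V_{J+1}=\mathcal F$. For $j=J,\dots,1$, choose a set $Q$ that is good for $H_j(g)$ from the list attached to $(j,V_{j+1})$. Define

$$V_j=V_{j+1}[Q],\qquad r_j=r_{V_j}^j,\qquad B_j(g)=\{x:r_j(x)>\eta\}.$$

Every $V_j$ contains $g$. The tuple $(B_j(g),\dots,B_J(g))$ is determined by the successive choices in the lists, which gives the stated count.

By (a), we have $B_j(g)\subseteq H_j(g)$. On $H_j(g)\setminus B_j(g)$ we have $r_j\leqslant\eta$. Together with (b), this gives

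$$p(r_j)\leqslant p(B_j(g))+2\eta\,p(H_j(g)).$$

Since $V_j\subseteq V_{j+1}$, inequality (9) yields

$$\Psi_m^{j+1}(V_{j+1})\leqslant\Psi_m^{j+1}(V_j)\leqslant\Psi_m^j(V_j)+m\Delta_j\,p(r_j).$$

We sum over $j$ and use $\Psi_m^{J+1}(\mathcal F)=m\alpha$ and $\Psi_m^1(V_1)\leqslant\eta m\,p(g)$. This gives

$$\alpha\leqslant\sum_j\Delta_j\,p(B_j(g))+3\eta\,p(g).$$

As $p(g)\leqslant1$, part 1 follows.

*Proof of part 2.* Define $\Psi_n^j$, $h^*$ and $r_V^j$ as above, with maxima in place of minima. Now $\Psi_n^j(V)\in[0,m\beta]$. Using $h^*$ as a competitor gives

$$\Psi_m^{j+1}(V)\geqslant\Psi_m^j(V)+(1-\eta)\,m\Delta_j\,p(r_V^j).\qquad(11)$$

Suppose that $V^x=\{h\in V:x\in H_j(h)\}$ is non-empty. With the notation of Step 1, if $x\notin H_j(h^*)$, then (8) gives $Z(h)\leqslant Z(h^*)-\eta\Delta_j$ for all $h\in V^x$. Hence

$$\Psi_{m-1}^j(V^x)\leqslant\Psi_{m-1}^j(V)-\eta\Delta_j\,(1-r_V^j(x)).\qquad(12)$$

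Fix $g$ and set $V_{J+1}=\mathcal F$. At level $j$, start from $V=V_{j+1}$. While some $x\in H_j(g)$ has $r_V^j(x)<1-\eta$, replace $V$ by $V^x$, which still contains $g$. By (12), this stops after at most $\lfloor\beta n_j\rfloor$ steps. Given $V_{j+1}$, there are therefore at most $(d+1)^{\lfloor\beta n_j\rfloor}$ possibilities for the final family $V_j$.

Let $r_j=r_{V_j}^j$ and $B_j(g)=\{x:r_j(x)\geqslant1-\eta\}$. This set contains $H_j(g)$, and $p(r_j)\geqslant(1-\eta)p(B_j(g))$. By (11),

$$\Psi_m^{j+1}(V_{j+1})\geqslant\Psi_m^{j+1}(V_j)\geqslant\Psi_m^j(V_j)+(1-\eta)^2m\Delta_j\,p(B_j(g)).$$

Summing over $j$ completes the proof. □

## C. PROOF OF THEOREM 3

*Sufficiency.* Under the hypothesis of (5), there is a lower envelope $\mathcal T$ at level $a$ for which $\theta\leqslant\eta/2$ in Lemma 9. After discarding unused non-zero vectors, $\mathcal T$ lies in the unit ball. The variable $W=\sup_{v\in\mathcal T}(\|v\|_2^2-\|\mathsf Rv\|_2^2)$ is non-negative because $0\in\mathcal T$, and $\mathbb EW\leqslant\eta$. As $\|\mathsf Ry\|_2$ is non-decreasing in each $|y_i|$, we have $\min\{1,\inf_y\|\mathsf Ry\|_2^2\}\geqslant a-W$. This proves (5).

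For (6), take an upper envelope with squared norms at most $b$ and $\theta\leqslant\eta\sqrt b/2$. Then $b_m\leqslant b+E_+\leqslant(1+\eta)b$.

*Necessity.* It suffices to treat $\eta\leqslant1/10$ and to reach the levels $a-5\eta$ and $(1+5\eta)b$. Let $f_y(i)=y_i^2/p_i$, so that $p(f_y)\leqslant1$ and $\hat p(f_y)=\|\mathsf Ry\|_2^2$. Set $t_0=0$, and for $j\geqslant1$,

$$t_j=\eta(1+\eta)^{j-1},\qquad\Delta_j=t_j-t_{j-1}\geqslant\eta t_j/2 .$$

Summing a geometric series gives

$$\sum_{i\geqslant j}n_i\leqslant4\eta^{-4}m/t_j.\qquad(13)$$

To prove (3), let $J$ be the largest index with $t_J\leqslant m$, and set $h_y=\sum_{j\leqslant J}\Delta_j1_{\{f_y\geqslant t_j\}}$. Then

$$h_y\leqslant f_y,\qquad\min\{f_y,m\}\leqslant(1+\eta)h_y+\eta .$$

Since $\min\{1,\hat p(f_y)\}\leqslant\hat p(\min\{f_y,m\})$, the family $\mathcal F=\{h_y:y\in\mathcal S\}$ satisfies $a_m\leqslant(1+\eta)\alpha+\eta\leqslant\alpha+2\eta$. Apply part 1 of Lemma 10 and define

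$$(v_y)_i=\Big(p_i\sum_j\Delta_j1_{B_j(h_y)}(i)\Big)^{1/2}.\qquad(14)$$

Then $(v_y)_i\leqslant|y_i|$ and $\|v_y\|_2^2\geqslant a_m-5\eta$. Thus $\mathcal T=\{v_y:y\in\mathcal S\}\cup\{0\}$ is a lower envelope at the required level.

Let $N_j$ be the number of values of $(B_j,\dots,B_J)$. Every $n_i$ is at least $1$ because $\Delta_i\leqslant m$. By (13),

$$\log(2N_j)\leqslant C\eta^{-4}m\log(2d)/t_j.\qquad(15)$$

Let $t>0$. If $t^2\geqslant t_J$, one ball centred at $0$ covers $\mathcal T$. Otherwise, let $j$ be the first index with $t_j>t^2$. Deleting the levels below $j$ in (14) moves $v_y$ by at most $\sqrt{t_{j-1}}\leqslant t$ in the norm $\|\cdot\|_{p,\infty}$. Hence $N_p(\mathcal T,t)\leqslant N_j+1$, and (15) gives (3).

To prove (4), take $J$ with $t_J\geqslant\max_i1/p_i$, and set $h_y=\sum_{j\leqslant J}\Delta_j1_{\{f_y>t_{j-1}\}}$. Then $f_y\leqslant h_y\leqslant(1+\eta)f_y+\eta$, so $\beta\leqslant(1+\eta)b_m+\eta$. Apply part 2 of Lemma 10 and define $v_y$ by (14). We get $(v_y)_i\geqslant|y_i|$ and

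$$\|v_y\|_2^2\leqslant\beta/(1-\eta)^2\leqslant(1+5\eta)b .$$

By (13),

$$\log N_j\leqslant4\eta^{-4}\beta m\log(d+1)/t_j.\qquad(16)$$

For $\mathcal T=\{v_y:y\in\mathcal S\}$, the same deletion argument gives $N_p(\mathcal T,t)\leqslant N_j$ if $t^2<t_J$, and one ball suffices otherwise. This proves (4). □

## D. PROOF OF THEOREM 6

We use the sets of Appendix C and prove the statement with errors $C\eta$, which suffices after rescaling $\eta$. Let

$$W_j=\max_{y\in\mathcal S}\big(|\hat p'(B_j(h_y))-p(B_j(h_y))|-\eta\,p(B_j(h_y))\big)_+ .$$

We have $\sqrt{\tau p(B)u/n}\leqslant\eta p(B)+\tau u/(\eta n)$. Therefore (7) and a union bound give $\mathbb EW_j\leqslant C\tau\log(2N_j)/(\eta n)$.

For the lower constant, we use (15) and $\sum_j\Delta_j/t_j\leqslant C\log(2m/\eta)$. The assumption on $n$ then yields $\mathbb E\sum_j\Delta_jW_j\leqslant\eta$. For all $y\in\mathcal S$,

$$\hat p'(f_y)\geqslant\sum_j\Delta_j\,\hat p'(B_j(h_y))\geqslant(1-\eta)(a_m-5\eta)-\sum_j\Delta_jW_j .$$

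The right-hand side is at most $1$, so $a_n'\geqslant a_m-C\eta$.

For the upper constant, we have $\beta\leqslant3$. If $t_j>6m/\eta^3$, then $\lfloor\beta n_i\rfloor=0$ for all $i\geqslant j$. The set $B_j$ is then the same for all $y$, and $\mathbb E\hat p'(B_j)=p(B_j)$. For the other levels, (16) implies (15), so they satisfy $\mathbb E\sum\Delta_jW_j\leqslant\eta$ as before. Hence

$$b_n'\leqslant(1+\eta)\beta/(1-\eta)^2+\eta\leqslant b_m+C\eta.\qquad\square$$

## E. PROOFS OF PROPOSITIONS 5 AND 7

*Proof of Proposition 5.* Let $W_\ell=\kappa_{\omega_\ell}/p_{\omega_\ell}$ and $w=2mb_m$. We have $\mathbb E\max_\ell W_\ell\leqslant mb_m$, so $\max_\ell W_\ell\leqslant w$ with probability at least $1/2$. Restricting to the events on which exactly one $W_\ell$ exceeds $w$ gives

$$mb_m\geqslant\tfrac m2\,\mathbb E\,[W_11_{\{W_1>w\}}].$$

Therefore $\sum_i\kappa_i=\mathbb EW_1\leqslant w+2b_m\leqslant4mb_m$.

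In the sparse case, the elements of $\mathcal S$ are the vectors $\mathsf Ux$, with $\mathsf U$ orthogonal and $x$ a unit $r$-sparse vector, where $r=\min\{2k,d\}$. Write the $i$-th row of $\mathsf U$, divided by $\sqrt{p_i}$, as $u_i'+u_i''$, where $u_i'$ keeps the $r$ entries of largest modulus. Then $\|u_i'\|_2\leqslant\mu$ and $\|u_i''\|_\infty\leqslant\mu/\sqrt r$.

By the dual Sudakov inequality [21], the Euclidean unit ball is covered by $\exp(C\mu^2\log(2d)/t^2)$ balls of radius $t$ for the seminorm $\max_i|\langle u_i',x\rangle|$. By Maurey's lemma [3, 4], the $\ell_1$-ball of radius $\sqrt r$ is covered by $\exp(C\mu^2\log^2(2d)/t^2)$ balls of radius $t$ for $\max_i|\langle u_i'',x\rangle|$. Intersecting the two coverings splits $\mathcal S\cup\{0\}$ into pieces of $\|\cdot\|_{p,\infty}$-diameter at most $4t$. This gives the bound on $e_p$. □

*Proof of Proposition 7.* Let $d=32Ks$. Draw $\lceil\mathrm e^s\rceil$ independent subsets of $[d]$, each containing every point independently with probability $1/K$. Let $\mathcal M$ consist of $0$ and their indicators.

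By Chernoff's inequality, two given elements differ in fewer than $d/(2K)$ coordinates with probability at most $\mathrm e^{-4s}$. A fixed set $\Omega$ of at most $Ks/4$ coordinates is missed by one random subset with probability at least $\mathrm e^{-s/2}$. It therefore meets all of them with probability at most $\exp(-\mathrm e^{s/2})$.

For large $s$, a union bound over the pairs and over the at most $2^d$ sets $\Omega$ shows that some draw avoids all these events. Its normalised chords satisfy $y_i^2\leqslant2K/d$, and for each $\Omega$ some chord vanishes on $\Omega$. This proves part 1.

For part 2, take $K=2$ and $d=64s$. Add $s$ new coordinates, and add the corresponding $s$ basis vectors to $\mathcal M$. There are now $65s$ coordinates. With $C\delta^{-2}s\log s$ uniform samples, all their counts are within a factor $1\pm\delta$ of their mean with high probability, which gives the RIP.

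On the other hand, $\kappa_i=1$ on the new coordinates and $\kappa_i\leqslant4/d$ on the old ones. The density $p\propto\kappa$ thus gives mass at most $4/s$ to the old coordinates. By part 1, some chord is annihilated unless more than $s/2$ samples fall there. By Markov's inequality, this has probability at most $8m/s^2$. □
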